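# Solution quality of stochastic $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm never increases the $k$-means cost, so it inherits the $O(\log k)$ guarantee of $k$-means++ seeding. We show that online and mini-batch $k$-means, with their standard count-based learning rate, do not. For every mini-batch size $m$ there are datasets on which, with high probability, they take $k$-means++ seeds to a solution that is worse by a factor $2^{k^{\Omega(1)}}$ and never recover. In terms of the number of points $n$, the factor is superpolynomial even for $m=n^{0.99}$. We complement this with upper bounds that hold for every dataset and every iteration. The expected loss is at most $3.68^k$. Outside an event of small probability it is at most $n^{O(\log k)}$, and it is polylogarithmic once a batch is expected to contain $\Omega(\log k)$ points of each seed cluster. The lower bound exploits a selection effect: among many equally distant centroids, a point can single out one whose learning rate is abnormally large.

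## 1 Introduction

The usual guarantee for $k$-means clustering has two steps. The $k$-means++ seeds are an $O(\log k)$-approximation in expectation [2], and Lloyd's iterations [7] can only improve them. On large datasets, Lloyd's algorithm is commonly replaced by online [8, 4] or mini-batch [10] $k$-means, together called stochastic $k$-means. A stochastic update can increase the cost, so the second step needs a new argument.

Tang and Monteleoni [11] asked how fast these algorithms converge, why they reach different local optima, and how the mini-batch size affects the quality of the result. They gave an $O(1/t)$ rate for a flat learning rate, and a quality guarantee for well-separated data with $m>1$. A convergence rate does not say how good the limit is. For the learning rate used in practice, two basic questions remain. Can the algorithm ruin a good seeding? If so, how large must a batch be to prevent it?

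Our main contribution is to show that the seeding can be ruined by an enormous factor. The worst-case approximation ratio of $k$-means++ followed by stochastic $k$-means is $\exp(k^{\Theta(1)})$, for every batch size. The damage is done within one epoch and is permanent. We also identify a quantity that limits it: the expected number of batch points in the smallest seed cluster.

**Notation.** The dataset $X$ is a multiset of $n$ points in a Euclidean space. For centroids $C=(c_1,\dots,c_k)$, let $\phi(C)=\frac1n\sum_{x\in X}\operatorname{dist}(x,C)^2$. Superscripts denote iterations, $\phi^t=\phi(C^t)$, and $\phi^{opt}$ is the optimal cost. We call $\phi^t/\phi^0$ the *loss*. We write $E[Z;\Omega]$ for $E[Z\,1_\Omega]$. For real $t$, "at time $t$" means after $\lfloor t\rfloor$ iterations.

## 2 A framework for tracking centroids through their samples

We study the algorithm of [4, 10] in the form given in [11]. As there, centroids are never relocated.

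> **Algorithm 1 (Stochastic $k$-means).** Start from seeds $C^0$ and counts $N_r^0=0$. For $t=1,2,\dots$:
>
> 1. Draw a batch $S^t$ of $m$ points uniformly from $X$, with replacement.
> 2. Send each sample to its nearest centroid in $C^{t-1}$, breaking ties by index. Let $S_r^t$ be the samples sent to centroid $r$.
> 3. Set $N_r^t=N_r^{t-1}+|S_r^t|$. If $S^t_r\neq\emptyset$, set $c_r^t=c_r^{t-1}+\frac{1}{N_r^t}\sum_{s\in S_r^t}(s-c_r^{t-1})$. Otherwise keep $c_r^t=c_r^{t-1}$.

> **Algorithm 2 ($k$-means++ [2]).** Draw the first seed uniformly from $X$. Draw each further seed with probability proportional to its squared distance from the previous seeds.

After its first update, a centroid is the mean of all samples it has received. We therefore describe it by the *share* of those samples that each part of the data supplied. An *atom* is a location occupied by data points, and its *rate* is the expected number of times it appears in a batch.

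The same description gives two deterministic inequalities. Let
$$\Lambda^t=\sum_{i\le t}\sum_{s\in S^i}\operatorname{dist}(s,C^{i-1})^2 .$$

**Lemma 1.** *For every run and every $t$,*
$$\sum_{i\le t}\sum_{s\in S^i}\operatorname{dist}(s,C^t)^2\le\Lambda^t,\qquad \sum_r\|c_r^t-c_r^0\|^2\le2\Lambda^t .$$

## 3 Main result

**Theorem 1.** *There is an absolute constant $\alpha$ with the following property. Let $K\ge\alpha$ and $G\ge K^2$ be integers, and suppose*
$$\ln k\ge K^\alpha\ln G,\qquad \ln\frac nm\ge K^\alpha\ln G+\frac GK,\qquad n\ge 2k .$$
*Then there is a dataset of $n$ points, with $\phi^{opt}>0$, on which Algorithm 1 seeded by Algorithm 2 satisfies*
$$\Pr\left\{\phi^t\ge 2^{G/13}\,\phi^0\ \text{ for all } t\ge n/m\right\}\ge1-\frac1G .$$

**Corollary 1.** *There is an absolute constant $\gamma>0$ such that the following losses occur on suitable datasets, for all $t\ge n/m$, with probability $1-o(1)$.*

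*(a) A loss of $2^{k^\gamma}$, for every large $k$ and every $m$.*

*(b) A loss of $n^{(\ln n)^\gamma}$, for every large $n$, every $m\le n^{0.99}$, and every $k$ with $n^{0.01}\le k\le n/2$.*

For (a), take $K=\lceil\alpha\rceil$, $G=\lfloor k^{1/K^\alpha}\rfloor$ and $n$ large. For (b), take $K=\lfloor(\ln n)^{1/(2\alpha)}\rfloor$ and $G=\lfloor K\ln n/200\rfloor$.

Since $\phi^0\ge\phi^{opt}$, these are lower bounds on the approximation ratio. They also bound from below the gap to Lloyd's algorithm started from the same seeds.

Our second theorem limits the loss on every input. When all $k$ clusters induced by $C^0$ are nonempty, let $n_{\min}$ be the size of the smallest and put
$$b=\frac{m\,n_{\min}}{n}.$$

**Theorem 2.** *Fix any $X$, $C^0$ and $m$. The following hold for all $t\ge1$, with absolute implied constants. In (b) and (c), the seed clusters are assumed nonempty.*

*(a) $E\phi^t\le\left(\frac{\sinh\pi}{\pi}\right)^k\phi^0\le3.68^k\phi^0$. If the counts start at an integer $N_0\ge1$ instead of $0$, then $E\phi^t\le e^{k/N_0}\phi^0$.*

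*(b) For $\delta\in(0,1)$, put $\lambda=\ln\frac{4k}\delta$, $t_1=\lceil64\lambda/b\rceil$ and $t_2=\lceil64\frac nm\ln\frac{4n}\delta\rceil$. There is an event $\Omega_\infty$ of probability at least $1-\delta$, not depending on $t$, such that*
$$E[\phi^t;\Omega_\infty]\le O\!\left(t_1^{108\lambda}\ln^2(2t_2)\right)\phi^0 .$$

*(c) $E\phi^t\le\left(e^{4k/b}+k\,3.68^k e^{-b/8}\right)\phi^0$.*

The seeds of Algorithm 2 satisfy $E\phi^0\le8(\ln k+2)\phi^{opt}$ [2]. Together with Theorem 2(a) and Corollary 1(a), this shows that the worst-case expected approximation ratio is $\exp(k^{\Theta(1)})$.

**Algorithm parameters in the bounds.** For fixed $\delta$, the batch size gives three regimes.

- If $b$ is a large multiple of $k$, the expected loss is $1+O(k/b)$.
- If $b\ge64\lambda$, then $t_1=1$, and the expected loss on $\Omega_\infty$ is $O(\log^2 n)$.
- For small $b$, the bound is a power of $1/b$ with exponent $O(\log k)$. No constant exponent would do. For online $k$-means with $k$ as in Corollary 1(b), the worst-case loss lies between $n^{(\ln n)^\gamma}$ and $n^{O(\ln n)}$.

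Part (a) also gives a remedy for every $m$. Starting the counts at $k$ bounds the expected loss by $e$ and restores the $O(\log k)$ guarantee.

We do not determine the optimal $\gamma$. The datasets of Theorem 1 are high-dimensional and involve very large constants, so the theorem concerns worst-case guarantees and makes no prediction about typical data.

### 3.1 Related work and proof outline

The closest positive results use large batches. Schwartzman [9] preserves the $k$-means++ guarantee for data in $[0,1]^d$. He uses a different learning rate, early stopping at a threshold $\epsilon$, and batches of size $\tilde\Omega((d/\epsilon)^2)$. Chen et al. [5] prove per-iteration near-monotonicity bounds, under a condition that also involves the smallest cluster. Dasgupta, Mahajan and So [6] prove asymptotic stationarity for a modified online algorithm.

On the negative side, Assylbekov [3] shows that a different algorithm, e-means, loses the $k$-means++ guarantee because it relocates centroids with small counts. Algorithm 1 relocates nothing, and its loss comes from sampling noise alone.

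Theorem 2(a) is a quantitative mini-batch version of MacQueen's supermartingale argument [8]. Conditioning on nested good events, as we do in part (b), follows [11]. Chains of weighted gadgets at geometric scales were used in [1, 12] to make Lloyd's algorithm slow. Our gadgets must make the cost rise, which exact Lloyd steps cannot do.

**Proof idea of Theorem 1.** Call an atom without a nearby centroid a *hole*. A hole drags the nearest centroid away from a lighter atom, which becomes a hole in turn. Holes can therefore travel along *wires*, which are chains of atoms with decreasing rates. The cost of a hole is its rate times its squared distance from the centroids. We use three devices to increase it.

- *Gadgets increase distance.* Two holes cooperate to move one centroid twice, in orthogonal directions. Two holes come out. One is almost as far from the centroids as before, and the other is $1.3$ times as far.
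- *Lifts restore the rate.* A light hole faces many heavy clusters at almost the same distance. A few of them have been sampled only once, and a tiny perturbation makes their centroids the nearest ones. One sample of the light hole then moves such a centroid halfway, which creates a heavy hole.
- *Timers fix the order.* The same selection finds a centroid with a prescribed count. Dragging it takes a predictable time, so holes reach each gadget in the intended order.

In each round the cost of the most expensive holes grows by a constant factor on average, while the elapsed time grows only by a factor $1+1/K$.

**Proof idea of Theorem 2.** The $j$-th sample sent to a centroid inflates the expected cost by at most $1+j^{-2}$. This gives (a) and (c). For (b), Lemma 1 bounds the present cost by a multiple of the average past cost. The multiple tends to $1$ once every seed cluster has been sampled often.

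## Appendix A: construction of the dataset

**Parameters.** Fix $\varepsilon=10^{-6}$, $H=1000$ and $P=12(H+2)$. Put
$$\zeta=K^{-3},\quad Q=\zeta^{-3},\quad W=Q^{P+1}\ln G,\quad L=10W\ln Q,\quad J=4G^2,$$
$$\rho=e^{-3L},\quad M=\lceil e^{5L}\rceil,\quad k_1=\lceil e^{11L}\rceil,\quad B=\lceil e^{13L}\rceil,$$
$$T_i=e^{12L}(1+1/K)^i,\qquad \tau_i=T_i-T_{i-1}=\frac{T_i}{K+1},\qquad\theta_i=\zeta T_i .$$
We choose $\alpha$ so that $26L\le K^\alpha\ln G$ and $K$ is as large as needed below. Implied constants are absolute, and $o(1)$ refers to $K\to\infty$, uniformly in $G$. Note that $e^L$ exceeds any fixed polynomial in $G$ and $W$.

**The network.** There are $J$ *sources*, each emitting a *wire* of round $1$ with $\ell_0=1$. A wire has step lengths $\ell_0>\dots>\ell_H$, where $\ell_j=(1-\varepsilon)\ell_{j-1}$. The one exception is that $\ell_3=0.4\,\ell_2$ in *lifting rounds*, which are the rounds $i\equiv1\pmod{12}$.

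The *deficit* of a wire of round $i$ is $\psi=T_i/(T_1\ell_0^2)$. For $i=1,\dots,G$, take the wires of round $i$ with $\psi\le480$ and form as many disjoint pairs with equal $\ell_0$ as possible. In each pair, call one wire *early* and the other *late*.

Each pair ends in a *gadget* of round $i$ with *scale* $\ell=\ell_H$. The gadget emits two wires of round $i+1$: a *short* wire with $\ell_0=(1-\varepsilon)\ell$ and a *long* wire with $\ell_0=1.3\,\ell$. Unpaired wires, including all wires of round $G+1$, are *dead ends*.

**Lemma 2.** *Every wire has $\psi=O(1)$, and some wire of round $G+1$ has $\psi\le20\cdot2^{-G/12}$.*

*Proof.* A gadget changes deficits by a bounded factor, which gives the first claim. In a non-lifting round it multiplies the total deficit of its two wires by at most
$$(1+1/K)\,0.999^{-2}\,\frac{(1-\varepsilon)^{-2}+1.3^{-2}}2\le0.8 .$$
In a lifting round the factor is at most $5$. Since $5\cdot0.8^{11}<1/2$, the total deficit of round $i$ is at most $5J\,2^{-\lfloor(i-1)/12\rfloor}$.

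These totals sum to at most $120J$, so at most $J/4$ wires have $\psi>480$. In round $i$, $\ell_0$ takes at most $i$ values, so at most $G^2=J/4$ other wires are left unpaired in rounds $1,\dots,G$. Round $G+1$ thus has at least $J/2$ wires, and averaging gives the second claim. ∎

**The embedding.** Each direction introduced below is a new unit vector, orthogonal to all the others. A source or gadget $g$ of scale $\ell$ has a direction $e_g$ and is placed at $o_g=100\,\ell e_g$. Sources have scale $1$.

A wire leaving $g$ has a direction $e$ and *stations* $p_0,\dots,p_H$, with $\|p_j-p_{j+1}\|=\ell_j$. It starts at $p_0=o_g$, except that a long wire starts at $p_0=o_g+(1-2\varepsilon)\ell e$. The station $p_1$ is a *timer*. In lifting rounds, $p_3$ is a *lift*. Timers and lifts are called *sites*.

If $p_j$ is a site, its two neighbors are placed at distance $(\ell_{j-1}^2+\ell_j^2)^{1/2}$ from each other. The site consists of $M$ *candidates*. Each is the right-angled vertex of a triangle with legs $\ell_{j-1},\ell_j$ and hypotenuse $[p_{j-1},p_{j+1}]$, whose altitude points in a direction of its own.

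The stations other than sites lie in order on a path. For a dead end, the path is the ray $o_g+\mathbb R_{\ge0}e$. For a wire ending in a gadget $g'$, it is
$$o_g\ \to\ o_g+Ye\ \to\ o_{g'}+Ye\ \to\ o_{g'},$$
with $Y\ge300\,\ell_H$ chosen so that one more step, of length $\ell_H$, ends at $p_{H+1}=o_{g'}$.

To see that $Y$ exists, extend the last leg indefinitely. The arclength at which $p_{H+1}$ falls is continuous in $Y$, bounded, and at least $999\,\ell_H$. The arclength of $o_{g'}$ is $2Y+\|o_g-o_{g'}\|$, and $100\,\ell_H\le\|o_g-o_{g'}\|\le271\,\ell_H$. The intermediate value theorem applies.

In a gadget, call $o=o_g$ the *hub*, and call the start $a$ of the long wire the *leaf*. Let $u$ and $v$ be the stations $p_H$ of the early and late wires. Then
$$\|u-o\|=\|v-o\|=\ell,\qquad\|a-o\|=(1-2\varepsilon)\ell .$$
Within distance $90\,\ell$ of $o$, the only pieces of wire are the near legs of the four incident wires. These lie in mutually orthogonal subspaces through $o$.

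**Lemma 3.** *Fix one candidate in each site, so that each wire becomes a polygonal line. Let $p=p_j$, where $1\le j<H$ or $p=u$. Let $Z$ consist of all wire segments not incident to $p$, all triangles $aov$, all sources, and all candidates other than $p$. Then $\|z-p\|\ge\ell_j$ for $z\in Z$. Equality holds only if $z$ is $p_{j+1}$ or, when that station is a site, one of its candidates.*

*Proof.* Let $V$ be spanned by the direction $e$ of this wire and the directions of its candidates. A point of $Z$ that belongs neither to this wire nor to a triangle at its ends has no component in $V$. The component of $p$ in $V$ has norm greater than $\ell_j$, unless $p=u$. In that case the norm is $\ell_j$, and equality forces $z=o$.

Project the remaining points onto the span of $V$, $e_g$ and $e_{g'}$. The initial triangle projects into $[o_g,p_0]$, which we prepend to the wire. The final triangle projects into $[p_H,o_{g'}]$ for a late wire, and onto $o_{g'}$ for an early one. So it suffices to treat points $z$ on the wire.

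If the steps between $p$ and $z$ have pairwise nonnegative inner products, then
$$\|z-p\|^2\ge\|p_{j\pm1}-p\|^2+\|z-p_{j\pm1}\|^2,$$
where $p_{j\pm1}$ is the neighbor on the side of $z$. This gives the claim, since $\ell_{j-1}>\ell_j$. Otherwise one step rises along $e$ and another descends. Then $p$ and $z$ are at least $90\,\ell_H$ apart in the direction $o_{g'}-o_g$.

The same argument covers the candidates of another site on the wire. Finally, two candidates of a site $p_j$ are at distance $\sqrt2\,\ell_{j-1}\ell_j/(\ell_{j-1}^2+\ell_j^2)^{1/2}>\ell_j$. ∎

**Rates.** Sources have round $0$ and depth $0$. In round $i$, the station $p_j$ with $1\le j\le H$ has depth $(H+2)(i-1)+j$, a hub has depth $(H+2)i-1$, and a leaf has depth $(H+2)i$. A station $p$ of round $i$ gets the rate
$$w_p=\frac{W}{T_i}\,Q^{-((\operatorname{depth}(p)-3)\bmod P)},\qquad\text{so that}\qquad Q^2\ln G\le w_pT_i\le W .$$
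The rate falls by a factor of at least $Q$ from a hub to its leaf, and along every step of a wire except a step into a lift.

The *duration* $\tau$ of a wire of round $i$ is $\tau_i/2$ if the wire is early, and $\tau_i$ otherwise. Each site has a *count parameter* $N$. For a lift, $N=1$. For a timer,
$$N=\left\lceil\frac{\varepsilon}{1-\varepsilon}\,w_{p_0}\tau\right\rceil .$$

**Atoms.** A station that is neither a site nor a source is *ordinary*.

- An ordinary station $p$ is one atom of rate $w_p$.
- A candidate $q$ of a site $p$ in round $i$ has a further direction $e'$ and two atoms. The *bulk* atom lies at $q-\frac\xi Ne'$ and has rate $w_p$. The *special* atom lies at $q+\xi(1-\frac1N)e'$ and has rate $\rho/T_i$. The number $\xi>0$ is chosen last and is sufficiently small.
- A source $p$ is a *cloud* whose atoms $z$ each have a direction $e_z$. There are $B$ *outer* atoms $p+2e_z$, each of rate $w_p/B$. There are $\lceil w_pT_0\rceil$ *inner* atoms $p+\frac12e_z$, each of rate $\rho/T_0$.

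A *unit* is an ordinary station, a candidate or an inner atom. There are $k_0\le e^{6L}$ units.

An atom of rate $w$ consists of $\lfloor wn/m\rfloor$ points. Every rate is at least $e^{-25L-G/K}$, so rounding causes relative errors of at most $e^{-L}$, which the estimates below absorb. The total rate is below $1/2$, so at most $n/2$ points are used. We put the remaining points at $k-k_0-k_1$ locations, sufficiently far from each other and from everything else. These are the *far units*.

There are more than $k$ atoms, so $\phi^{opt}>0$.

## Appendix B: proofs leading to Theorem 1

### B.1 The seeding

**Lemma 4.** *With probability at least $1-3e^{-L}$, Algorithm 2 puts exactly one seed in every unit, far or not, and the other $k_1$ seeds on outer atoms. In that case $m\phi^0\le5JW/T_0$.*

*Proof.* The weight of an atom in a draw is its rate times its squared distance from the seeds. Some outer atom is always unseeded. Hence the probability of ever seeding a candidate twice tends to $0$ with $\xi$.

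An unseeded unit has weight $\Omega(\rho/T_0)$. For an inner atom this is immediate. A unit of a wire, or of the gadget where that wire ends, is at distance $\Omega(\ell_0)$ from all other atoms. Its weight is therefore $\Omega(\ell_0^2/T_i)=\Omega(1/T_0)$, by Lemma 2.

At most $J$ draws are the first to hit the outer atoms of a cloud. The outer atoms of clouds already hit have total weight at most $8JW/T_0$. So the expected number of draws among them before the next unit is seeded is $O(JW/\rho)\le e^{4L}$. It is arbitrarily small while a far unit remains unseeded.

The expected number of outer seeds drawn before all units are seeded is thus at most $2e^{10L}$. Markov's inequality gives the first claim. For the second, every outer atom is at squared distance $4.25$ from an inner seed, and the candidates contribute $O(\xi^2)$. ∎

From now on we condition on such a seeding.

### B.2 A restricted process

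Write $c(p)$ for the centroid seeded in the unit $p$. It is *displaced* once it has received a sample from outside $p$. In each site, the first candidate whose centroid is displaced is *chosen*, and from then on it stands for the station. Let $\sigma_p$ be the iteration at which this happens. For other stations, let $\sigma_p=0$.

We first analyze a *restricted process*, driven by the same batches, in which each sample goes to its nearest *legal* centroid. The legal centroids are as follows.

- For an ordinary station, a candidate or a far unit, its own centroid is legal.
- For a station $p_j$ with $0\le j<H$, other than a source, the *target* $c(p_{j+1})$ is also legal. If $p_{j+1}$ is a site, this means all its centroids until one is chosen, and only the chosen one afterwards.
- The target of $u$ is $c(o)$ and the target of $v$ is $c(a)$. These are legal, and $c(a)$ is also legal for $o$.
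- A cloud atom uses the centroid sitting on it, if there is one. Failing that, it uses an undisplaced inner centroid of its cloud. If none remains, it uses the timer of its wire, which is the target of the source.

All samples of a predecessor rank the undisplaced centroids of a site identically, so only one candidate is chosen. A station is *free from time $t$* if all its later samples go to its target. For a source we require this only until time $2T_1$.

We compute with *nominal* positions, obtained by putting both atoms of each candidate at $q$. Up to time $2T_{G+1}$ there are finitely many possible nominal configurations. So for small $\xi$, every strict inequality between nominal distances holds for the true distances. After that time, the estimates below give each sample a nearest centroid by a margin independent of $t$ and $\xi$. The perturbation therefore matters only in Lemma 7.

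In the restricted process,
$$c(p_j)\in[p_{j-1},p_j],\qquad c(o)\in[u,o],\qquad c(a)\in\text{triangle }aov,$$
except that the centroid of a source's timer also has a component in the cloud directions. A displaced centroid never returns to its own station. A station other than a source sends samples elsewhere only after its own centroid is displaced. In particular:

(★) *If another centroid sits at an ordinary station or chosen candidate $p$, then $c(p)$ is displaced.*

**Lemma 5.** *With probability at least $1-G^{-2}$, the restricted process satisfies the following.*

*(R1) Let $p$ be a station of round $i$, let $\sigma_p\le t\le3T_i$, and let $t'\ge t+\theta_i$. The number of samples of $p$ in $(t,t']$ is $(1\pm\zeta)w_p(t'-t)$.*

*(R2) Consider a site of round $i$, up to time $2T_i$. No special atom is sampled twice. No batch meets both the site and its predecessor. Some candidate has exactly one special sample and $N-1$ bulk samples, all drawn by time $T_i/4$.*

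*(R3) Consider a cloud. Up to time $2T_1$, only unseeded outer atoms are sampled, none of them twice, and no two in the same batch. Also, for every $j$, no atom supplies more than $\zeta(N+j)$ of the first $j$ samples sent to the timer, where $N$ is the timer's parameter.*

The proof is in Appendix D. We now assume (R1)–(R3), and the rest of the argument is deterministic.

### B.3 The motion of holes

**Lemma 6 (Dragging).** *Let $p$ be a station of round $i$ whose target belongs to an ordinary station. Suppose all samples of $p$ in $(t_0,t]$ go to its target, where $\sigma_p\le t_0\le2T_i$ and $t\ge t_0+\theta_i$. Then at time $t$ the share of $p$ in the target is at least $1-\zeta$.*

*Proof.* The other stations that may use the target have total rate at most $2w_p/Q$. By (R1) they supplied at most $4w_pt/Q$ samples, while $p$ supplied at least $w_p(t-t_0)/2$. The ratio is at most $24/(Q\zeta)\le\zeta$. ∎

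**Lemma 7 (Selection).** *Let $p$ be a site of round $i$ with $\sigma_p\in(T_i/2,2T_i]$. Just before iteration $\sigma_p$, the chosen centroid has count exactly $N$ if $p$ is a timer, and count at most $1$ if $p$ is a lift.*

*Proof.* Suppose the special atom has share $\beta$ in an undisplaced centroid $c(q)$. The true position of that centroid is $q+\xi(\beta-1/N)e'$. Its squared distance from an atom of the predecessor is a quantity common to all candidates, plus $\xi^2(\beta-1/N)^2$.

By (R2) some centroid has zero offset, so the chosen one does too. It has received at most one special sample. Hence its count is $N$, unless it is an untouched seed at $q$. The latter is possible only when $N=1$. ∎

We measure timing errors by
$$D_i=2H\sum_{j=0}^i\theta_j\le2H\zeta(K+1)T_i=O(\tau_{i+1}/K).$$
Say that a wire of round $i$ *starts on time* if $p_0$ sends no sample to the timer up to time $T_{i-1}-D_{i-1}$ and is free from $T_{i-1}+D_{i-1}$.

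**Lemma 8 (Timers).** *Suppose a wire of round $i$ and duration $\tau$ starts on time. Let $f(t)$ be the share of $p_1$ in $c(p_1)$, with $f=1$ before a candidate is chosen. Then:*

- *$c(p_2)$ is undisplaced up to time $T_{i-1}+\tau-D_{i-1}-\theta_i$;*
- *$p_1$ is free, and $f<\varepsilon$, from time $T_{i-1}+\tau+D_{i-1}+\theta_i$;*
- *for $t\le2T_i$,*
$$f(t)=(1+o(1))\left(1+\frac{1-\varepsilon}{\varepsilon}\cdot\frac{(t-T_{i-1})_+}{\tau}\right)^{-1}.\tag{1}$$

*Proof.* By (R1), a candidate is chosen by time $T_{i-1}+D_{i-1}+\theta_i$. By Lemma 7 its count is $N$. By (R1) and (R2), $p_1$ supplies at most $4w_{p_0}T_i/Q\le\zeta N$ further samples up to time $2T_i$. So if $j(t)$ samples have come from $p_0$, then
$$f(t)^{-1}=1+(1+O(\zeta))\,j(t)/N .$$
By (R1), $j(t)=(1\pm\zeta)w_{p_0}(t-T_{i-1})_++O(w_{p_0}D_{i-1})$. The last term is $o(N)$, which gives (1).

The squared distance from $p_1$ to its own centroid is $(1-f)^2\ell_0^2$. If $p_0$ is a source, there is an additional term, which by (R3) is at most $4j/(N+j)^2\le1/N\le\varepsilon\zeta$ until time $2T_1$. The distance from $p_1$ to $c(p_2)$ is at most $(1-\varepsilon)\ell_0$, with equality while $c(p_2)$ is undisplaced.

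Thus $c(p_2)$ stays undisplaced as long as $f>\varepsilon(1+\zeta)$. Once $f<\varepsilon$, the samples of $p_1$ go to $c(p_2)$, so $f$ can only decrease and $p_1$ is free. Both thresholds correspond to $j=(1+O(\zeta))w_{p_0}\tau$. The stated times follow from (R1), because $O(\zeta\tau)\le\theta_i$. ∎

**Proposition 1.** *Every wire starts on time. In a wire of round $i$, the stations $p_1,\dots,p_{H-1}$ are free from $T_i+D_i$. In a gadget of round $i$ and scale $\ell$:*

*(i) up to time $T_i-D_i$, the centroid $c(v)$ is undisplaced and $c(a)\in[o,a]$;*

*(ii) from time $T_i-D_i$ on, $\|c(o)-u\|\le\zeta\ell$ and $\|c(a)-v\|\le(1+\zeta)\ell$;*

*(iii) from time $T_i+D_i$ on, $\|c(a)-v\|\le2\zeta\ell$.*

*Proof.* We use induction on the round.

*Sources.* By (R3), each of the first $\lceil w_pT_0\rceil$ samples of a source $p$ moves one inner centroid, of count zero, onto the sampled atom. That centroid stays there. By (R1) the inner centroids run out between times $T_0-D_0$ and $T_0+D_0$. From then until $2T_1$, all samples go to the timer. So the wires of round $1$ start on time.

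*Wires.* Suppose the wires of round $i$ start on time. We claim that $p_j$ is free from time
$$s_j=T_{i-1}+\tau+D_{i-1}+j\theta_i$$
for $1\le j<H$, and also for $j=H$ in an early wire. Lemma 8 gives the case $j=1$. Suppose the claim holds for $j$.

If $p_{j+1}$ is ordinary, Lemma 6 shows that from time $s_{j+1}$ on, its own centroid is at distance at least $(1-\zeta)\ell_j>\ell_{j+1}$. Its target is within $\ell_{j+1}$, so it is free.

If $p_{j+1}$ is a lift, a candidate is chosen after time $T_i/2$ and by time $s_{j+1}$. By Lemma 7 and (R2), that iteration moves its centroid at least halfway to $p_j$. The distance from the candidate is then at least $\ell_j/2>\ell_{j+1}$. From then on the centroid receives samples only from $p_j$, and the candidate is free.

*Gadgets.* By Lemma 8, no centroid beyond the timer of the late wire is displaced up to time $T_i-D_i$. This gives (i). During this period $c(a)$ is within $(1-2\varepsilon)\ell$ of both $o$ and $a$, so neither station sends a sample to its timer.

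Apply Lemma 6 to $u$. From time $T_i-\tau_i/2+D_i$ on, $\|c(o)-u\|\le\zeta\ell$. From then until $T_i-D_i$, an interval of length at least $\tau_i/3$, every sample of $o$ goes to $c(a)$. Between times $T_i-D_i$ and $3T_i$, the share of $a$ in $c(a)$ is therefore at most
$$\frac{6w_aT_i}{w_o\tau_i/6}\le\frac{36(K+1)}Q\le\zeta .$$
Hence $\|c(a)-v\|\le(1+\zeta)\ell$ throughout that period.

By Lemma 6, from time $s_H=T_i+D_{i-1}+H\theta_i$ on,
$$\|c(v)-v\|\ge\frac{1-\zeta}{1-\varepsilon}\,\ell>(1+\zeta)\ell .$$
So the samples of $v$ go to $c(a)$, and Lemma 6 gives $\|c(a)-v\|\le2\zeta\ell$ at time $s_H+\theta_i\le T_i+D_i$.

Now $c(a)$ and $c(o)$ are both farther than $(1-\varepsilon)\ell$ from $o$, and $c(a)$ is farther than $1.3\,\ell$ from $a$. Thus $o$ and $a$ use their timers, $c(a)$ receives samples only from $v$, and this state persists. This proves (ii) and (iii), and shows that both outgoing wires start on time. ∎

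### B.4 Removing the restriction

**Proposition 2.** *At every time, each atom has a legal centroid strictly nearer than all its illegal ones. Hence Algorithm 1 coincides with the restricted process.*

*Proof.* We check each kind of atom.

*Far units and unchosen candidates.* The unit's own centroid is at nominal distance $0$. No other centroid is near a far unit, and none has a component in the altitude direction of an unchosen candidate.

*A station $p_j$ with $1\le j<H$, or $u$.* The target is within $\ell_j$. By Lemma 3, every illegal centroid is at distance at least $\ell_j$. Equality requires it to sit at $p_{j+1}$, or at another candidate of that site after the choice has been made. By (★), or by the definition of the choice, the target is then displaced and so is strictly nearer.

*The last station of a dead end.* Its own centroid is within $\ell_{H-1}$. Every other centroid is farther than $\ell_{H-1}$, except $c(p_{H-1})$ while it is undisplaced. In that case $c(p_H)$ is also undisplaced.

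For the next three cases, fix a gadget of round $i$. Centroids farther than $90\,\ell$ from $o$ can be ignored, so we may use the orthogonality of the four wires. Let $f_o$ and $f_a$ be the shares of Lemma 8 for the short and long wires. The distances from $o$ and $a$ to their targets are $(1-\varepsilon)\ell f_o$ and $1.3\,\ell f_a$.

The two durations differ by a factor of at most $2$, and $1+2s\le(1+s)^2$ for $s\ge0$. So (1) gives
$$f_o\ge0.999f_a^2,\qquad f_a\ge0.999f_o^2\qquad\text{for }t\le2T_{i+1}.\tag{2}$$
Afterwards both shares are below $\varepsilon$.

*The hub.* Illegal centroids on the incoming wires are at distance at least $\ell$. Those on the short wire are at distance at least $(1-\varepsilon)\ell$, with equality only when the target is displaced. Those on the long wire are at distance at least $(1-2\varepsilon+0.9f_a)\ell$. This exceeds $\ell$ if $f_a\ge0.01$. If $f_a<0.01$, then $f_o<0.2$, and the target is again nearer.

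*The leaf.* Up to time $T_i-D_i$ we have $c(a)\in[o,a]$. Every other centroid is farther than $\|a-o\|$, except $c(o)$ while it is undisplaced. In that case $c(a)=a$.

After that time, illegal centroids on the long wire are at distance at least $1.3\,\ell$, with equality only when the target is displaced. By (ii) and orthogonality, every other illegal centroid except the target of $o$ is at distance at least $1.4\,\ell$. The target of $o$ is at squared distance $\big((1-2\varepsilon)^2+(1-\varepsilon)^2f_o^2\big)\ell^2$. It is farther than the target of $a$ when $f_a<\varepsilon$. It is also farther whenever (2) holds, because
$$1.69f_a^2-(1-\varepsilon)^2f_o^2\le1.69f_a^2-0.99f_a^4\le0.73<(1-2\varepsilon)^2 .$$

*The station $v$.* Up to time $T_i-D_i$, its own centroid is the only one at $v$. From then until $T_i+D_i$, its target is within $(1+\zeta)\ell$. Illegal centroids on its own wire are at distance at least $\ell/(1-\varepsilon)$. The others are at distance at least $1.4\,\ell$, by (ii) and because $f_o=1-o(1)$ in this period. Later, the target is within $2\zeta\ell$ and all illegal centroids are at distance at least $\ell$.

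*Clouds.* An atom with a centroid on it is at distance $0$ from that centroid alone. Let $z=p_0+he_z$ be any other cloud atom. For each centroid $c$,
$$\|z-c\|^2-h^2\le\|p_0-c\|^2,$$
with equality unless $c$ is the chosen centroid of the timer.

The right side equals $1/4$ for undisplaced inner centroids, $4$ for centroids on outer atoms, and $1$ for undisplaced timer centroids. For the chosen centroid, (R3) bounds it by $f^2+4\zeta(1-f)<1$. For all others it is at least $1$, with equality only after a candidate is chosen. So the nearest centroid is the legal one. ∎

**Proof of Theorem 1.** The events of Lemmas 4 and 5 hold together with probability at least $1-1/G$. On these events, Proposition 2 shows that Algorithm 1 follows the restricted process.

Take the wire of round $G+1$ given by Lemma 2. Its station $p_{H-1}$ is free from $T_{G+1}+D_{G+1}$. By Lemma 6 and Proposition 2, for all $t\ge2T_{G+1}$,
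$$\operatorname{dist}(p_H,C^t)\ge(1-\zeta)\ell_{H-1}\ge\ell_0/3 .$$
Therefore
$$m\phi^t=\Omega\!\left(\frac{\ell_0^2}{T_{G+1}}\right)=\Omega\!\left(\frac1{T_1\psi}\right)=\Omega\!\left(\frac{2^{G/12}}{T_0}\right).$$
By Lemma 4, $m\phi^0\le5JW/T_0$. Since $K^2\le G$, we have $JW=G^{O(1)}$, so $\phi^t\ge2^{G/13}\phi^0$ when $\alpha$ is large. Finally, $2T_{G+1}\le2e^{12L+(G+1)/K}\le n/m$. ∎

## Appendix C: proofs leading to Theorem 2

**Proof of Lemma 1.** Let $U^t$ be the sum, over all samples drawn by time $t$, of the squared distance to the present position of the centroid that received the sample. Adding batch $t$ without moving the centroids increases this sum by $\Lambda^t-\Lambda^{t-1}$. Moving each centroid to the mean of its samples cannot increase it. So $U^t\le\Lambda^t$, which implies the first inequality.

For the second, let $d_j$ be the distance from the $j$-th sample sent to centroid $r$ to that centroid's position at the time of assignment. The update divides this sample's contribution by a count that is at least $j$. Hence
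$$\|c_r^t-c_r^0\|^2\le\Big(\sum_j\frac{d_j}j\Big)^2\le\frac{\pi^2}6\sum_jd_j^2 .$$
Summing over $r$ completes the proof. ∎

**Proof of Theorem 2(a).** Condition on the past and on the sizes $\hat n_r=|S_r^t|$. The samples in $S_r^t$ are then independent and uniform in the $r$-th cluster of $C^{t-1}$. Let that cluster have mean $\mu_r$ and total variance $v_r$. If $\hat n_r>0$, then
$$E\|c_r^t-\mu_r\|^2=\Big(\frac{N_r^{t-1}}{N_r^t}\Big)^2\|c_r^{t-1}-\mu_r\|^2+\frac{\hat n_r}{(N_r^t)^2}\,v_r .$$
The average cost of serving this cluster by a point $c$ is $v_r+\|c-\mu_r\|^2$. So with the old assignment kept, the expected cost of the cluster grows by a factor of at most
$$1+\frac{\hat n_r}{(N_r^t)^2}\le\prod_{N_r^{t-1}<j\le N_r^t}(1+j^{-2}).\tag{3}$$
Reassigning points only lowers the cost.

Put $g(N)=\prod_{j>N}(1+j^{-2})$. By (3), the process $Z^t=\phi^t\prod_rg(N_r^t)$ is a supermartingale, and $\phi^t\le Z^t$. Both claims follow, since $g(0)=\sinh(\pi)/\pi$ and $g(N)\le e^{1/N}$ for $N\ge1$. ∎

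**Proof of Theorem 2(c).** Condition on the counts $N_r^1$. If all are at least $b/2$, the first update inflates the expected cost by at most $1+2/b$, and the later updates by at most $e^{2k/b}$. The product is at most $e^{4k/b}$.

By the Chernoff bound, some count is below $b/2$ with probability at most $ke^{-b/8}$. Since (3) holds conditionally on the counts, the bound $3.68^k$ still applies on that event. ∎

**Proof of Theorem 2(b).** If $\phi^0=0$, part (a) applies. Otherwise rescale so that $\phi^0=1$.

Apply Lemma 9 of Appendix D to each seed cluster, with $h=\lambda$, and to each of the $n$ points, with $h=\ln(4n/\delta)$. Let $\Omega_t$ be the event that all the resulting inequalities hold up to time $t$. These events are nested, and their intersection $\Omega_\infty$ has probability at least $1-\delta$.

Let $\pi_r$ be the fraction of the data in seed cluster $r$, and let $M_r^t$ be the number of samples drawn from it by time $t$. Put
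$$\Delta_r=\operatorname{dist}(c_r^0,C^t),\qquad\Lambda_0^t=\sum_{i\le t}\sum_{s\in S^i}\operatorname{dist}(s,C^0)^2 .$$
The triangle inequality in $L^2$ and Lemma 1 give
$$\sqrt{\phi^t}\le1+\Big(\sum_r\pi_r\Delta_r^2\Big)^{1/2},\qquad\sum_rM_r^t\Delta_r^2\le\Big(\sqrt{\Lambda^t}+\sqrt{\Lambda_0^t}\Big)^2,\qquad\sum_r\Delta_r^2\le2\Lambda^t .$$
Each seed cluster has rate $m\pi_r\ge b$. So on $\Omega_t$,
$$mt\sum_r\pi_r\Delta_r^2\le a_t^2\Big(\sqrt{\Lambda^t}+\sqrt{\Lambda_0^t}\Big)^2,\qquad a_t^2=\begin{cases}6\lambda,&t<t_1,\\1+(t_1/t)^{1/3},&t\ge t_1.\end{cases}$$

Define $y_t\ge1$ by $y_t^2=\max\{1,\,E[\Lambda^t;\Omega_{t-1}]/(mt)\}$, so that $y_1=1$. Since $E\Lambda_0^t=mt$, Minkowski's inequality gives
$$E[\phi^t;\Omega_t]\le z_t^2,\qquad\text{where } z_t=1+a_t(y_t+1).$$
For $t\ge t_2$ we use a different $z_t$. The bounds for individual points and Lemma 1 give $mt\,\phi^t\le(1+(t_2/t)^{1/3})\Lambda^t$ on $\Omega_t$. So in this range we may take $z_t^2=(1+(t_2/t)^{1/3})\,y_t^2$.

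Given the past, $\Lambda^{t+1}-\Lambda^t$ has mean $m\phi^t$. Hence
$$y_{t+1}^2\le y_t^2+\frac{z_t^2-y_t^2}{t+1}.\tag{4}$$
We solve this recursion in three ranges. Note that $t_1\le t_2$.

*For $t<t_1$,* we have $z_t^2\le54\lambda y_t^2$. Thus $y_t^2\le t_1^{54\lambda}$ for all $t\le t_1$.

*For $t_1\le t<t_2$,* we have $a_t^2\le2$ and $z_t^2-y_t^2\le(t_1/t)^{1/3}y_t^2+13y_t$. Taking square roots in (4) gives
$$y_{t+1}\le\big(1+t_1^{1/3}t^{-4/3}\big)y_t+7/t .$$
Since $\sum_{t\ge t_1}t_1^{1/3}t^{-4/3}\le4$, we get $y_t=O(y_{t_1}+\ln(2t_2))$ for $t_1\le t\le t_2$.

*For $t\ge t_2$,* we have $y_{t+1}^2\le(1+t_2^{1/3}t^{-4/3})y_t^2$, so $y_t=O(y_{t_2})$.

Finally, $z_t=O(y_t)$ for $t\ge t_1$. The range $t<t_1$ is nonempty only if $t_1\ge2$, and then $54\lambda\le t_1^{54\lambda}$. In all cases $z_t^2=O(t_1^{108\lambda}\ln^2(2t_2))$. ∎

## Appendix D: technical lemmas

**Lemma 9.** *Let $M^t$ count the samples drawn by time $t$ from a fixed part of the data of rate $w$, and let $h\ge1$. With probability at least $1-2e^{-h}$, for all $t$,*
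$$wt\le2M^t+2h,\qquad\text{and}\qquad wt\le\Big(1+\big(\tfrac{64h}{wt}\big)^{1/3}\Big)M^t\ \text{ whenever } wt\ge64h .$$

*Proof.* For $\vartheta\in(0,1]$, the process $\exp\{-\vartheta M^t+(\vartheta-\vartheta^2/2)wt\}$ is a nonnegative supermartingale. Apply the maximal inequality with $\vartheta=2^{-j}$ and level $e^{h+j}$, for every $j\ge0$. Since $h+j\le h2^j$, with probability at least $1-2e^{-h}$ we have
$$M^t\ge(1-\vartheta/2)\,wt-h/\vartheta^2$$
for all $t$ and all these $\vartheta$.

Taking $\vartheta=1$ gives the first claim. For the second, put $s=(h/(wt))^{1/3}\le1/4$ and take $\vartheta\in[s,2s]$. Then $M^t\ge(1-2s)wt$, so $wt\le(1+4s)M^t$. ∎

**Proof of Lemma 5.** There are $O(G^3)$ stations, so it suffices to bound the failure probability for each by $O(G^{-10})$.

*(R1).* The time $\sigma_p$ is a stopping time, so later batches are independent of the choice of candidate. Take a grid of mesh $\zeta\theta_i/10$ starting at $\sigma_p$. Consider a window of length $s\ge\theta_i/2$ with endpoints on the grid. By the Chernoff bound, its count has relative error above $\zeta/2$ with probability at most $2\exp(-\Omega(\zeta^2w_ps))$.

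There are $O(\zeta^{-2})$ relevant left endpoints, the sum over right endpoints is geometric, and $w_p\theta_i\ge\zeta^{-5}\ln G$. The total probability is at most $G^{-10}$. Sandwiching an arbitrary window between two grid windows gives (R1).

*(R2).* Some special atom is sampled twice with probability at most $M(2\rho)^2\le5e^{-L}$. Some batch meets both the site and its predecessor with probability $O(MW^2/T_0)\le e^{-L}$.

For the last property, replace the draws from the site up to time $2T_i$ by independent Poisson streams, one per atom. There are at most $2mT_i$ draws, each hitting the site with probability at most $2MW/(mT_i)$. By Le Cam's coupling, the replacement changes probabilities by at most $8M^2W^2/T_0\le e^{-L}$.

The candidates are now independent. Since $N\le W$ and $N\le Q^2w_pT_i$, each has the required history with probability at least
$$\frac\rho5\Big(\frac{w_pT_i}{5N}\Big)^{N-1}e^{-3W}\ge\frac\rho5(5Q^2)^{-W}e^{-3W}\ge\rho\,e^{-L}.$$
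So all $M$ candidates fail with probability at most $\exp(-e^L)$.

*(R3).* Up to time $2T_1$:

- an inner atom is sampled with probability $O(W\rho)$;
- a seeded outer atom is sampled with probability $O(Wk_1/B)$;
- an outer atom is sampled twice with probability $O(W^2/B)$;
- a batch contains two cloud samples with probability $O(W^2/T_0)$.

Each of these is at most $e^{-L}$.

For the last property, at most $k_1+W+1\le B/4$ outer atoms of a source $p$ ever carry a centroid. So each sample sent to the timer equals a given atom $z$ with conditional probability at most $q_z=2\operatorname{rate}(z)/w_p$. These numbers satisfy $\sum_zq_z\le3$ and $\max_zq_z\le2\rho$. Since $\zeta N\ge2$, the binomial tail bound shows that the property fails with probability at most
$$\sum_z\sum_{j\ge1}\Big(\frac{e\,q_z}\zeta\Big)^{\zeta(N+j)}=O\Big(\zeta^{-3}\sum_zq_z^2\Big)\le e^{-L}.$$
As $e^{-L}\le G^{-10}$, the proof is complete. ∎
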